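# Multifacility Ordered Median Problems on Networks: Finite Dominating Sets for All Nonnegative Weight Vectors

Claude

*Autonomous unpublished manuscript*

We construct a finite dominating set (FDS) for the ordered $p$-median problem with nonnegative node weights and an arbitrary nonnegative vector $\Lambda$. Suppose that the network has $M$ nodes and $N$ edges and that $\Lambda$ increases at no more than $q$ pairwise nonconsecutive positions. For fixed $q\ge1$, our set has $O(N^{q+1}M^{2q+1})$ points, however often $\Lambda$ decreases. In the worst case, no set serving all these vectors has smaller order. We also show that a set serving all nondecreasing vectors may need $(M/3)!$ points, even on a path. This gives a negative answer to a question of Tang, Cheng, and Ng. Finally, we solve the problem on trees in polynomial time when $\Lambda$ changes value a bounded number of times.

## 1. INTRODUCTION

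Since the work of Hakimi [2], many location problems on networks have been solved by exhibiting a finite set of points that contains an optimal solution (see Hooker et al. [3]). For the ordered median objective, Nickel and Puerto [5] found such sets for a single facility, and for several facilities when $\Lambda$ is nonincreasing. Kalcsics, Nickel, and Puerto [4, Theorem 5] proved that the pseudoequilibria, which extend a notion of Pérez-Brito et al. [6], form an FDS when $\Lambda=(a,\dots,a,b,\dots,b)$.

Later, Rodríguez-Chía et al. [8] studied the structure of multifacility candidate sets, and Puerto and Rodríguez-Chía [7] showed that no FDS of polynomial size serves all $\Lambda$, even on paths. Tang, Cheng, and Ng [10] extended [4] to a further special family of vectors, with a tree algorithm for at most three different weights. They asked whether the convex problem, in which $\Lambda$ is nondecreasing, has an FDS of polynomial size. Our account of [10] rests on its abstract, and we claim no priority for the special cases treated there. Our aim is one theorem for all $\Lambda\ge0$, together with matching lower bounds.

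Consider a connected undirected simple network with nodes $\mathcal V=\{v_1,\dots,v_M\}$, node weights $w_i\ge0$, and $N$ edges of real lengths $\ell(e)>0$. For a point $x$ of the network, put $d_i(x)=w_id(v_i,x)$. On an edge parametrized by length, $d_i$ is the minimum of two affine *pieces* with slopes $\pm w_i$. The numbers $d_i(v_j)$ are the **node ranges**. For $i\ne j$ and $w_iw_j>0$, the boundary points of $\{x:d_i(x)=d_j(x)\}$ are **equilibria**, and the common value at such a point is its range. The equilibria form the set $\mathcal{EQ}$. The set $\mathcal{PEQ}$ of **pseudoequilibria** consists of the nodes and of the points where some $d_i$ with $w_i>0$ equals a node range or an equilibrium range.

A solution $X$ consists of $p\ge1$ facilities $x_1,\dots,x_p$, which may coincide. Put $d_i(X)=\min_l d_i(x_l)$ and $d(X)=(d_i(X))_i$. For $z\in\mathbb R^M$ with sorted entries $z_{(1)}\le\dots\le z_{(M)}$ and $\Lambda=(\lambda_1,\dots,\lambda_M)\ge0$, let
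$$F(z)=\sum_{k=1}^M\lambda_kz_{(k)}.$$
This function is nondecreasing in every coordinate. The **ordered $p$-median problem** is to minimize $\mathrm{OM}_\Lambda(X)=F(d(X))$.

An **FDS for a class of vectors** is a finite set of points containing an optimal solution for each $\Lambda$ in the class. It may depend on the network, the node weights, and $p$. All our lower bounds on size refer to this notion, since for a single $\Lambda$ an optimal solution is itself an FDS. A subscript in $O_q$ or $\Omega_q$ indicates a parameter on which the constant may depend.

Call $k$ an **ascent** of $\Lambda$ if $\lambda_k<\lambda_{k+1}$, and define
$$q(\Lambda)=\text{the largest number of pairwise nonconsecutive ascents of }\Lambda.$$

Section 2 constructs an FDS whose size is governed by $q(\Lambda)$. Section 3 proves the lower bounds, Section 4 gives the algorithm for trees, and Section 5 concludes.

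## 2. THE ORDERED $p$-MEDIAN PROBLEM WITH ARBITRARY $\Lambda$

The vectors of [4] have $q(\Lambda)\le1$. We begin by showing that pseudoequilibria can fail when $q(\Lambda)=2$.

**Example 1.** Take the path with nodes at $0,10,110,119$ and weights $2,1,3,1$. Let $p=2$ and $\Lambda=(1,4,4,8)$. The solution $\{3,112\}$ has distance vector $(6,7,6,7)$ and value $114$.

Any solution at least as good serves $v_1,v_2$ from one point $x$ and $v_3,v_4$ from another point $x'$. Consider the four rearrangements of $\Lambda$ that give $\{1,4\}$ to $v_1,v_3$. Each yields a lower bound on $F$, and $(3,6,2,6)$ is a convex combination of them with positive coefficients. Hence the value is at least
$$3\cdot2x+6(10-x)+2\cdot3(x'-110)+6(119-x')=114.$$
Equality forces $2x=3(x'-110)$ and $10-x=119-x'$, so the optimum is unique.

The weighted distances of $x=3$ are $6,7,321,116$. None is a node range, and the equilibrium ranges are $\frac{20}3,\frac{27}4,\frac{27}2,\frac{109}2,75,\frac{238}3,132$. Thus $x\notin\mathcal{PEQ}$.

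In this example, the values $6$ and $7$ determine each other through the two facilities. We shall show that such cycles, and chains starting from them or from a node, account for a whole optimal solution. As in [4], we move several facilities at once while preserving ties. The difference is that ties at several levels must now be preserved together. The first lemma identifies the ties that matter.

Call $r$ a **critical value** of $z$ if $r=z_{(k)}=z_{(k+1)}$ for some ascent $k$.

**Lemma 1.** *A vector $z$ has at most $q(\Lambda)$ critical values. If $h\in\mathbb R^M$ is constant on $\{i:z_i=r\}$ for each critical value $r$, then for all small $\varepsilon>0$,*
$$F(z+\varepsilon h)+F(z-\varepsilon h)\le2F(z).$$

**Proof.** If ascents $k,k'$ give critical values $r<r'$, then $z_{(k+1)}<z_{(k')}$, so $k'\ge k+2$. This proves the first claim.

Let the permutation $\pi$ sort $z$. For small $\varepsilon$, each level set of $z$ occupies the same interval of ranks in $z\pm\varepsilon h$ as in $z$. On a critical level set, the entries remain equal. On any other level set, $\Lambda$ is nonincreasing over the interval of ranks, so sorting these entries gives the smallest weighted sum among their arrangements. Therefore
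$$F(z\pm\varepsilon h)\le\sum_k\lambda_k\bigl(z_{\pi(k)}\pm\varepsilon h_{\pi(k)}\bigr).$$
Adding the two inequalities completes the proof. ∎

A **step** from $r$ to $r'$ consists of an interior point $x$ of an edge, a direction along that edge, and distinct nodes $v_i,v_j$ of positive weight with $d_i(x)=r$ and $d_j(x)=r'$. Its **gain** is $s_j/s_i$, where $s_i,s_j$ are the one-sided derivatives of $d_i,d_j$ at $x$ in that direction. A **rigid cycle** of length $s$ at $r$ is a sequence of $s$ consecutive steps from $r$ back to $r$ whose gains have product different from $1$.

**Definition 2.** *Let $\mathcal R_0=\varnothing$. For $s\ge1$, let $\mathcal R_s$ consist of the node ranges, the elements of $\mathcal R_{s-1}$, the values reached from $\mathcal R_{s-1}$ by one step, and the values at which there is a rigid cycle of length $s$. The set of pseudoequilibria of order $s$ is*
$$\mathcal{PEQ}_s=\mathcal V\cup\{x:\ d_i(x)\in\mathcal R_s\text{ for some }i\text{ with }w_i>0\}.$$

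These sets increase with $s$ and depend on neither $\Lambda$ nor $p$. Rigid cycles of length one correspond exactly to equilibria in the interior of edges. Hence $\mathcal{PEQ}_0=\mathcal V$ and $\mathcal{PEQ}_1=\mathcal{PEQ}$.

Fix an orientation of every edge. Given $X$, allocate each node to a nearest facility, and form a bipartite multigraph $H$ as follows. Its vertices are the $p$ facilities and the positive critical values of $d(X)$. Each node $v_i$ for which $d_i(X)$ is such a value contributes one edge, joining this value to the facility of $v_i$.

Every component of $H$ contains a facility. A passage from one value to the next through an interior facility, along two different edges of $H$, is a step in the fixed direction. The alternative in the next lemma is analogous to the basis structure of generalized network flows [1, Chapter 15].

**Lemma 3.** *There is an optimal solution such that every component of $H$ contains a facility located at a node, or a simple cycle whose steps form a rigid cycle. Two parallel edges count as a simple cycle.*

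**Proof.** Describe $x_l$ by an edge $e_l$ and a coordinate $y_l\in[0,\ell(e_l)]$. These descriptions form finitely many compact boxes. Among the optimal ones, choose one that maximizes $\sum_ly_l^2$.

Suppose that a component $C$ has neither property. For each node $v_i$ allocated to a facility $x_l$ in $C$, let $s_i$ be the forward derivative of $d_i$ at $x_l$. Along a spanning tree of $C$, assign nonzero numbers $\delta_l$ to its facilities and $\rho_r$ to its values so that
$$\rho_r=s_i\delta_l\qquad\text{if the edge of }v_i\text{ joins }r\text{ to }x_l.$$
These equations also hold on the remaining edges of $C$, because every cycle has gain product $1$. Put $\delta_l=0$ outside $C$. Let $h_i=s_i\delta_l$ if $v_i$ is allocated to $x_l\in C$, and $h_i=0$ otherwise.

On the level set of a positive critical value $r$, the vector $h$ equals $\rho_r$ if $r\in C$ and vanishes otherwise. It also vanishes where $d_i(X)=0$, since then $w_i=0$ or the facility of $v_i$ is at a node. So Lemma 1 applies.

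For small $\varepsilon$, let $X^\pm$ have coordinates $y\pm\varepsilon\delta$. Each $d_i$ is concave on an edge, and reallocation cannot increase a distance. Hence $d(X^\pm)\le d(X)\pm\varepsilon h$, and
$$\mathrm{OM}_\Lambda(X^+)+\mathrm{OM}_\Lambda(X^-)\le2\,\mathrm{OM}_\Lambda(X).$$
Both solutions are therefore optimal. One of them has a larger sum of squared coordinates, a contradiction. ∎

**Theorem 4.** *Let $\Lambda\ge0$ be arbitrary and let $s=\min\{p,q(\Lambda)\}$. The ordered $p$-median problem with nonnegative node weights has an optimal solution $X\subseteq\mathcal{PEQ}_s$. If $s\le1$, then $X$ can be chosen to meet $\mathcal V\cup\mathcal{EQ}$ as well.*

**Proof.** Take $X$ from Lemma 3 and let $x$ be a facility that is not at a node. By Lemma 1, $H$ has at most $q(\Lambda)$ values.

Suppose first that the component of $x$ contains a facility at a node. Take a shortest path in $H$ from the set of such facilities to $x$, and let $r_1,\dots,r_m$ be its values in order. Then $m\le s$, the value $r_1$ is a node range, and each later value is reached by a step. Thus $r_m\in\mathcal R_m$ and $x\in\mathcal{PEQ}_s$.

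Otherwise, the component contains a rigid simple cycle with, say, $c$ values and $c$ facilities. Take a shortest path from the set of its values to $x$, and let $r_0,\dots,r_m$ be the values on this path. Then $r_0\in\mathcal R_c$ and $r_m\in\mathcal R_{c+m}$. By minimality, the values $r_1,\dots,r_m$ and the $m$ facilities following them lie outside the cycle. Hence $c+m\le s$, and again $x\in\mathcal{PEQ}_s$.

Finally, if $s\le1$, a rigid simple cycle has only one facility, which is an equilibrium. ∎

Theorem 4 contains Theorem 5 of [4] and both results of [5] mentioned above. It also shows that descents of $\Lambda$ never require additional candidate points.

**Example 2.** In Example 1, the point $3$ gives a step from $6$ to $7$ with gain $-\frac12$. The point $112$ gives a step back with gain $-3$. The product is $\frac32$, so $6,7\in\mathcal R_2$.

We next count the candidates.

**Proposition 5.** *For $q\ge1$,*
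$$|\mathcal{PEQ}_q|\le M+2(q+1)NM(4NM^2)^q.$$
*On a path, the bound holds with $N$ replaced by $1$.*

**Proof.** A step uses one piece of $d_i$ and one piece of $d_j$ on a common edge. Eliminating the coordinate gives $r'=\psi(r)$, where $\psi$ is affine and its slope is the gain. Let $\Psi$ be the family of maps obtained from all such pairs of pieces. Then $|\Psi|<B:=4NM^2$.

A rigid cycle of length $s$ at $r$ makes $r$ the unique fixed point of a composition of $s$ maps from $\Psi$. Hence $|\mathcal R_1|\le2B$ and $|\mathcal R_s|\le B|\mathcal R_{s-1}|+B^s$ for $s\ge2$. By induction, $|\mathcal R_q|\le(q+1)B^q$. Each value yields at most $2NM$ points.

On a path, each $d_i$ has only two pieces in a global coordinate, so no edge has to be chosen. ∎

Using all maps of $\Psi$, without testing whether they come from steps, gives a superset of $\mathcal{PEQ}_q$ that obeys the same bound. For fixed $q$, it can be listed with polynomially many arithmetic operations. Since $q(\Lambda)\le M/2$, we also obtain one FDS of size $2^{O(M\log M)}$ for all $\Lambda\ge0$.

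## 3. LOWER BOUNDS FOR FINITE DOMINATING SETS

To bound the size of an FDS from below, we follow the strategy of [7]: fix a network and vary $\Lambda$ so as to force many different optimal solutions. We call real numbers *independent* if they are linearly independent over $\mathbb Q$.

### 3.1. Nondecreasing Vectors on Paths

Our paths consist of $p$ clusters of nodes on the real line, with origins $o_1,\dots,o_p$. A node of cluster $l$ is specified by a pair $(s_i,g_i)$ of a *slope* $s_i\ne0$ and a *height* $g_i>0$. It has weight $|s_i|$ and position $o_l-g_i/s_i$. Its weighted distance to the point $o_l+y_l$ is $|z_i(y)|$, where
$$z_i(y)=g_i+s_iy_l.$$
In all our constructions, the positions are distinct and every cluster has slopes of both signs.

Fix $y^*$ with $z(y^*)>0$. Each permutation that sorts $z(y^*)$ assigns an entry of $\Lambda$ to every node. A **coefficient vector** is a convex combination of all these assignments with positive coefficients. For instance, one may give each node the mean of $\Lambda$ over the ranks of its level set.

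**Lemma 6.** *Let $\Lambda\ne0$ be nondecreasing. Suppose that*

*(i) some coefficient vector $c$ satisfies $\sum c_is_i=0$ within every cluster, and*

*(ii) $y^*$ is the only $y$ for which $z(y)$ is constant on each critical level set of $z(y^*)$.*

*If the origins are sufficiently far apart, then $\{o_l+y_l^*:1\le l\le p\}$ is the unique optimal solution.*

**Proof.** The proposed solution has value at most $F(z(y^*))$. Since $\lambda_M>0$, an optimal solution serves every node within a distance that is bounded independently of the origins. For distant origins, each cluster is therefore served by its own facility $o_l+y_l$. By monotonicity, the rearrangement inequality, and (i), the optimal value is at least
$$F(z(y))\ge c\cdot z(y)=c\cdot z(y^*)=F(z(y^*)).$$
So equality holds, and every assignment used in $c$ gives the value $F(z(y))$ on $z(y)$.

Let $i,j$ lie in one critical level set, with ascent $k$. Two of the assignments differ only by exchanging $i$ and $j$ at ranks $k,k+1$. Thus $(\lambda_{k+1}-\lambda_k)(z_i(y)-z_j(y))=0$, and (ii) gives $y=y^*$. ∎

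For finitely many vectors $\Lambda$, one choice of origins works for all of them.

**Theorem 7.** *For every $p\ge2$, there is a path with $M=3p$ nodes on which every FDS for $p$ facilities and all nondecreasing $\Lambda$ has at least $p!$ points.*

**Proof.** Choose independent $\xi_1,\dots,\xi_p\in(0,\frac14)$. Cluster $l$ has the nodes
$$(1,\,1+\xi_l),\qquad(2,\,1),\qquad(-4^{-l},\,l+1).$$
Let $\pi$ be a permutation of the clusters consisting of one cycle. Tie the second node of cluster $l$ with the first node of cluster $\pi(l)$, that is, require $2y_l=\xi_{\pi(l)}+y_{\pi(l)}$. The unique solution is
$$y_l^*=\frac1{1-2^{-p}}\sum_{k=1}^p2^{-k}\xi_{\pi^k(l)}\in(0,\tfrac14).$$
By independence, the number $y_l^*$ determines both $l$ and $\pi$.

The tied pairs have distinct values in $(1,\frac32)$ and fill the first $2p$ ranks. The third node of cluster $l$ has rank $2p+l$. Choose $\lambda_1<\dots<\lambda_{2p}$ in $[1,2]$, and give each tied node the mean of the two entries of its pair. The first two nodes of cluster $l$ then contribute some $f_l\in[3,6]$ to $\sum c_is_i$. Put $\lambda_{2p+l}=4^lf_l$. Then $\Lambda$ is strictly increasing and Lemma 6 applies.

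The $(p-1)!$ choices of $\pi$ force $p!$ different points. ∎

Together with Section 2, this shows that the worst-case size of a smallest FDS for the convex problem is $2^{\Theta(M\log M)}$. In particular, the question of [10] has a negative answer. For a fixed number of ascents, we can match the exponent in Proposition 5.

**Theorem 8.** *Let $q,m,f\ge1$ be integers with $f$ odd. There is a path with $M=2qm+3f+5$ nodes on which every FDS for $p=q+f+1$ and all nondecreasing $\Lambda$ with $q$ ascents has at least $fm^{2q}$ points. For $f=m$, this is $\Omega_q(M^{2q+1})$.*

**Proof.** Choose small independent positive numbers $\xi_{la},\eta_{la}$ for $1\le l\le q$ and $1\le a\le m$, both decreasing in $a$. The clusters are as follows.

- Cluster $1$ has a left bundle $(1,2+\xi_{1a})$ and a right bundle $(-1,2+\eta_{1a})$, each of $m$ nodes, and the two nodes $(2m,1)$ and $(-m,3)$.
- Cluster $l$, for $2\le l\le q$, has a left bundle $(2m,2l-2+\xi_{la})$ and a right bundle $(-1,2l+\eta_{la})$.
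- A *follower of level $j$* is a cluster with nodes $(2,2j)$, $(-1,2j-1)$, and $(-1,2j+1)$. We take one follower of level $1$ and $f$ further followers of level $q$.

For each $l\le q$, select a left node $a_l$ and a right node $b_l$ in the bundles. Let $t_l=2l+\tau_l$ denote the value of $b_l$. Require $a_1$ to have value $t_1$, each $a_l$ with $l\ge2$ to have value $t_{l-1}$, and the first node of each follower of level $j$ to have value $t_j$. These equations determine $y^*$ uniquely, and
$$\tau_1=\frac{\xi_{1a_1}+\eta_{1b_1}}2,\qquad \tau_l=\eta_{lb_l}+\frac{\xi_{la_l}-\tau_{l-1}}{2m}\quad(l\ge2).$$
For small offsets, all values are close to their heights. Exactly the prescribed nodes have value $t_j$, and their number is even.

We choose $0<\kappa_0<\dots<\kappa_q$ below, and write $\mu_j=\kappa_j-\kappa_{j-1}$. Let $\Lambda$ start at $\kappa_0$ and rise from $\kappa_{j-1}$ to $\kappa_j$ in the middle of the ranks occupied by $t_j$. Use mean coefficients. A bundle whose $a$th member has value $t_j$ then has coefficient sum $m\kappa_{j-1}+(a-\frac12)\mu_j$.

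Condition (i) holds automatically for the followers. For cluster $1$, it reads $m\kappa_0=(m+b_1-a_1)\mu_1$, so we put $\mu_1=m$ and $\kappa_0=m+b_1-a_1$. For $2\le l\le q$, it reads
$$2m\bigl(m\kappa_{l-2}+(a_l-\tfrac12)\mu_{l-1}\bigr)=m\kappa_{l-1}+(b_l-\tfrac12)\mu_l.$$
The left side exceeds $m\kappa_{l-1}$, so this defines $\mu_l>0$. Lemma 6 now applies.

Each of the last $f$ facilities has displacement $\tau_q/2$. By independence, the $m^{2q}$ selections give different values of $\tau_q$. ∎

The order in Theorem 4 is also necessary for each individual nondecreasing vector.

**Theorem 9.** *Let $\Lambda$ be nondecreasing with $q=q(\Lambda)\ge1$. There is a path with $M$ nodes on which $\mathcal{PEQ}_{q-1}$ contains no optimal solution for $p=q$.*

**Proof.** Let $k_1,\dots,k_q$ be pairwise nonconsecutive ascents. Choose
$$\lambda_{k_l}<c'_l<c_l<\lambda_{k_l+1}\quad\text{with}\quad c_l+c_l'=\lambda_{k_l}+\lambda_{k_l+1}.$$
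Call a rank *free* if it belongs to no pair $\{k_l,k_l+1\}$, and let $\beta$ be the sum of $\lambda_k$ over the free ranks. Put $u_l=1/c_l$ for all $l$, $u'_l=1/c'_l$ for $l<q$, and $u'_q=(1+\beta)/c'_q$. Thus $u_l<u'_l$.

Number the clusters modulo $q$. Place a node of slope $u_l$ in cluster $l$ and a node of slope $-u'_l$ in cluster $l+1$, both with height close to $k_l$. For every free rank $k$, add to cluster $1$ a node of slope $1$ and height close to $k$. Let $\mathbb K$ be the countable field generated by the slopes. Choose the heights so that they and $1$ are linearly independent over $\mathbb K$, and use rational origins. The node positions are then linearly independent over $\mathbb K$.

Let $a_l,a'_l$ be the positions of the $l$th pair. Tying this pair means that the facility positions satisfy
$$x_{l+1}=a'_l+\frac{u_l}{u'_l}(a_l-x_l).$$
Since $u_l<u'_l$, this cyclic system has a unique solution. Its displacements are arbitrarily small if the heights are close enough to the stated integers. Pair $l$ then occupies ranks $k_l,k_l+1$, and the coefficients $c_l,c'_l,\lambda_k$ satisfy (i). By Lemma 6, this solution is the unique optimum.

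Unrolling the recursion expresses $x_1$ as a $\mathbb K$-linear combination of $2q$ node positions, all with nonzero coefficients. On the other hand, a node range involves at most two positions. Every map in $\Psi$ has its slope in $\mathbb K$ and a constant term involving at most two positions. Hence elements of $\mathcal R_s$ involve at most $2s$ positions, and points of $\mathcal{PEQ}_s$ involve at most $2s+1$. Therefore $x_1\notin\mathcal{PEQ}_{q-1}$. ∎

Theorems 4 and 9 determine how far the set of [4] reaches in the convex case.

**Corollary 10.** *For nondecreasing $\Lambda$, the set $\mathcal{PEQ}$ is an FDS on all networks and for all $p$ if and only if $\Lambda=(a,\dots,a,b,c,\dots,c)$ with $a\le b\le c$, where the outer blocks may be empty.*

### 3.2. Trees and General Networks

On these networks, a facility must also be steered to a prescribed edge. We do this with descents of $\Lambda$, so the vectors in the next proof need not be monotone.

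**Theorem 11.** *Fix $q\ge1$ and $p=q+1$, and consider the class of all $\Lambda\ge0$ with at most $q$ ascents. For large $M$ and $M\le N\le M^2$, some network with at most $M$ nodes and at most $N$ edges requires $\Omega_q(N^{q+1}M^{2q+1})$ points in every FDS for this class. Some tree with at most $M$ nodes requires $\Omega_q(M^{3q+2})$ points.*

**Proof.** The construction has integer parameters $m,n$ and a small number $\varepsilon>0$. All offsets $\theta,\xi$ below lie in $(0,\varepsilon)$ and are jointly independent.

*The network.* A *core* has two hubs $h,h'$ and $n$ *test edges*. We use one of two types throughout.

- In the tree type, a path of length $2\varepsilon$ joins $h$ to $h'$. Test edge $e$ has length $1$ and hangs from this path at distance $\varepsilon-\theta_e/2$ from $h$. Put $\rho=\frac12$ and $\sigma=1$.
- In the dense type, the test edges form a complete bipartite graph with $\sqrt n$ nodes on each side, and $\ell(e)=1+\theta_e$. Unit edges join $h$ to all nodes of one side and $h'$ to all nodes of the other. Put $\rho=\frac32$ and $\sigma=-1$.

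On a test edge $e$, choose the coordinate $y$ so that the route to $h$ through the end of $e$ nearer to $h$ has length $\rho+y$. Then
$$d(h,x)\le\rho+y,\qquad d(h',x)\le\rho+\theta_e+\sigma y.\tag{1}$$
Both bounds exceed the true distance by at most $\varepsilon$, and both are exact for $|y|\le\frac14$. Indeed, they are always exact in the tree type, and every competing route in the dense type has length at least $2$.

Take cores $0,\dots,q$ and join their hubs $h$ consecutively by edges of length $50p$. All core nodes have weight zero. Attach $m$ leaves, called *clients*, to each hub. Client $i$ has weight $1$ and edge length $10-\rho+\xi_i$, except at hub $h$ of core $0$, where it has weight $2$ and edge length $5-\rho+\xi_i$.

Let $u_1,\dots,u_K$ be the endpoints of all test edges. Attach to each $u_j$ a *control group* of $D=10p^2$ leaves, using edges of length $3$. These leaves receive a common weight $\omega_j>0$, chosen later. Let $P_j(X)$ be the sum of their unweighted distances to $X$.

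*The target solutions.* In every core $l$, select a test edge $e_l$ and a client $a_l$ at $h$. For $l<q$, also select a client $b_l$ at $h'$. On the box $Q=e_0\times\dots\times e_q$, let $z_i(y)$ be the affine bound that (1) gives for the weighted distance of client $i$.

Require the $z_i$ to agree within each of the sets
$$T_1=\{a_0,b_0,a_1\},\qquad T_r=\{b_{r-1},a_r\}\quad(2\le r\le q).$$
Explicitly,
$$(2-\sigma)y_0=\xi_{b_0}+\theta_{e_0}-2\xi_{a_0},\qquad y_l=\sigma y_{l-1}+\xi_{b_{l-1}}+\theta_{e_{l-1}}-\xi_{a_l}\quad(l\ge1).$$
There is a unique solution $y^*$, and $\|y^*\|_\infty\le\frac18$ for small $\varepsilon$. Call the corresponding solution $X^*$.

Every offset in these equations has a nonzero rational coefficient in $y_q^*$. For the offsets of core $0$, this follows from $\sigma/(2-\sigma)\notin\{0,-1\}$. The edge and coordinate of the last facility thus determine the whole selection, so we obtain $n^{q+1}m^{2q+1}$ different points. It remains to make each $X^*$ the unique optimum for some $\Lambda$.

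*Optimality within $Q$.* Let $U_r$ be the set of clients whose value at $X^*$ exceeds the common value of $T_r$. Put $k_r=|U_r|+1$, and let $S_r(X)$ be the sum of the $k_r$ largest weighted client distances. Then
$$S_r(X)\ge\sum_{i\in U_r}d_i(X)+\max_{i\in T_r}d_i(X),$$
with equality at $X^*$.

Call $j$ *selected* if $u_j$ is an end of some $e_l$. On $Q$, the two functions $P_j$ belonging to $e_l$ are affine in $y_l$, with slopes $D$ and $-D$. We can therefore choose $\beta_j\ge0$, zero for unselected $j$, such that
$$\sum_j\beta_jP_j+\sum_r\Bigl(\sum_{i\in U_r}z_i+\operatorname*{mean}_{i\in T_r}z_i\Bigr)$$
is constant on $Q$. Put $G=\sum_rS_r+\sum_j\beta_jP_j$. On $Q$, we obtain
$$G(X)-G(X^*)\ge\sum_r\Bigl(\max_{i\in T_r}z_i-\operatorname*{mean}_{i\in T_r}z_i\Bigr)-E,\tag{2}$$
where the error $E$ caused by (1) is at most $4pqm\varepsilon$ and vanishes for $\|y\|_\infty\le\frac14$.

The sum in (2) is a continuous, positively homogeneous function of $y-y^*$. It depends only on $q$ and $\sigma$, and it is positive away from zero. Hence it is at least $\kappa\|y-y^*\|_\infty$ for some $\kappa=\kappa(q)>0$. Take $\varepsilon$ with $4pqm\varepsilon<\kappa/8$. Then $X^*$ is the unique minimizer of $G$ on $Q$.

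*Optimality near the cores.* Let $\mathcal U$ be the set of solutions with one facility within distance $2$ of each core. On $\mathcal U$, every leaf is served by the facility of its own core. Define
$$P=\sum_{j\text{ selected}}P_j,\qquad W(X)=\sum_{j\text{ selected}}\bigl(3+d(u_j,X)\bigr),\qquad W^*=\sum_l\bigl(6+\ell(e_l)\bigr)\le8p.$$
Pair the control leaves at the two ends of $e_l$. Since $e_l$ is the unique shortest path between its ends, the triangle inequality gives $P\ge DW^*$ on $\mathcal U$, with equality exactly on $Q$. Consider
$$\Phi=CP+G+\gamma\sum_jP_j.$$
Subdivide $\mathcal U$ into finitely many polytopes on which $G$ and all $P_j$ are affine. At each vertex other than $X^*$, either $P$ is larger than at $X^*$, or $P$ is equal and $G$ is larger. Choose first $\gamma>0$ small and then $C$ large. Then $\Phi$ is larger at all these vertices than at $X^*$, so $X^*$ is its unique minimizer on $\mathcal U$. Since $D>p(W^*+1)$, we may also require
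$$C(D-p)(W^*+1)>\Phi(X^*).\tag{3}$$
Write $\Phi=\sum_rS_r+\sum_jc_jP_j$. All $c_j$ are positive, and $c_j\ge C$ for selected $j$. None of these choices involves the weights $\omega_j$.

*The vector $\Lambda$.* Let $\Delta$ be the largest distance between two points of the network. There are finitely many selections, so we can choose the $\omega_j$ such that
$$\omega_j\Delta<\omega_{j+1},\qquad\omega_K\Delta<1,\qquad c_j/\omega_j\ge c_{j+1}/\omega_{j+1}$$
for all $j<K$ and all selections simultaneously.

Let $Z$ be the number of nodes of weight zero. Start with the nonincreasing vector having $Z$ entries $c_1/\omega_1$, then $D$ entries $c_j/\omega_j$ for each $j=1,\dots,K$, and then zeros. For each $r$, add $1$ to its last $k_r$ entries. The resulting $\Lambda$ has at most $q$ ascents.

On $\mathcal U$, all nodes of positive weight are at distance at least $1$ from $X$. The sorted order therefore consists of the zero-weight nodes, then control groups $1,\dots,K$, and then the clients. Hence $\mathrm{OM}_\Lambda=\Phi$ on $\mathcal U$.

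*All other solutions.* We first show that $W(X)<W^*+1$ implies $X\in\mathcal U$. Under this inequality, every selected $u_j$ has a facility within distance $9p$. The cores are at least $50p$ apart, so one facility $x_l$ serves both ends of $e_l$. For each $l$, the two distances sum to at least $\ell(e_l)$. Each such sum is therefore less than $\ell(e_l)+1\le3$, and $X\in\mathcal U$.

Now let $X\notin\mathcal U$. At most $p$ clients and control leaves have a facility on their own edge, away from its point of attachment. Apart from these, every leaf of group $j$, every leaf of a later group, and every client has value at least $\zeta_j=\omega_j(3+d(u_j,X))$. Thus the entries of ranks $Z+(j-1)D+p+1,\dots,Z+jD$ are at least $\zeta_j$. By (3),
$$\mathrm{OM}_\Lambda(X)\ge(D-p)\sum_j\frac{c_j}{\omega_j}\zeta_j\ge C(D-p)W(X)>\Phi(X^*).$$
So $X^*$ is the unique optimal solution.

*Size.* The tree construction with $n=m$ has $O_q(m)$ nodes. The dense construction has $O_q(m+\sqrt n)$ nodes and $O_q(m+n)$ edges. Choosing $m=\Theta_q(M)$ and, in the dense case, a square $n=\Theta_q(N)$ gives both bounds. ∎

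Both bounds match Proposition 5. For $q=1$, they show that $\mathcal{PEQ}$ can have order $M^5$ on a weighted tree, so the estimate $O(M^4)$ in [4, Section 3] does not hold in general.

## 4. A POLYNOMIAL ALGORITHM ON TREES FOR BOUNDEDLY MANY JUMPS

Call $k$ a **jump** of $\Lambda$ if $\lambda_k\ne\lambda_{k+1}$. Let $k_1<\dots<k_J$ be the jumps, where $J\ge1$. We use Lemma 3 to enumerate the sorted distances at these ranks jointly. We then apply a dynamic program in the style of [4, 9].

**Lemma 12.** *On a tree, one can list $O_J(M^{3J})$ vectors $t$, in as many operations, so that the solution $X$ of Lemma 3 satisfies $t_j=d(X)_{(k_j)}$, $j=1,\dots,J$, for one of them.*

**Proof.** We show that the required vector is the unique solution of a system with one equation for each $j$. That equation either sets $t_j$ equal to a node range or has the form $t_j=\psi(t_{j'})$ with $\psi\in\Psi\cup\{\mathrm{id}\}$. There are $O_J(M^{3J})$ such systems, and each is solved in $O_J(1)$ operations.

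Every critical value occurs among the $t_j$. Choose one index for each distinct $t_j$, and treat repetitions with the identity map.

In a component of $H$ containing a facility at a node, the values adjacent to such facilities are node ranges. Each other value follows by a step from a value closer to them. In any other component, each value on a fixed rigid simple cycle follows from its predecessor, and these equations have a unique solution. Each remaining value follows by a step from a value closer to those of the cycle.

Finally, let $t_j$ not be a positive critical value. If it is zero, it is a node range. Otherwise $t_j=d_i(x_l)$ for some node $v_i$ and facility $x_l$. If $x_l$ is a node, this is again a node range. If not, Lemma 3 shows that $x_l$ is adjacent to a value of $H$, from which $t_j$ follows by a step. ∎

**Theorem 13.** *If $\Lambda\ge0$ has $J\ge1$ jumps, the ordered $p$-median problem on a tree can be solved with $O_J(p^2M^{5J+2})$ arithmetic operations.*

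**Proof.** Put $k_0=0$ and $k_{J+1}=M$. For $0\le j\le J$, let $\kappa_j$ be the value of $\Lambda$ on ranks $k_j+1,\dots,k_{j+1}$. Consider each listed $t$ with $0=t_0\le t_1\le\dots\le t_J<t_{J+1}=\infty$, and define
$$\varphi_j(z)=\begin{cases}\kappa_j\max\{z,t_j\}&\text{if }z\le t_{j+1},\\+\infty&\text{otherwise.}\end{cases}$$
Let $Y_t$ consist of the nodes and the points where some $d_i$ with $w_i>0$ equals some $t_j$. Then $|Y_t|=O_J(M^2)$.

In the *auxiliary problem*, we delete at most $p-1$ edges and assign a point of $Y_t$ to each resulting subtree. We also label the nodes with $0,\dots,J$, using label $j$ exactly $k_{j+1}-k_j$ times. A node $v_i$ with label $j$ and assigned point $y$ costs $\varphi_j(d_i(y))$.

In a solution of finite cost, the number $\max\{d_i(y),t_j\}$ lies in $[t_j,t_{j+1}]$. The total cost is therefore $F$ of the vector of these numbers. This is at least the ordered median value of the assigned points.

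Conversely, take $X$ and $t$ from Lemma 12. Every interior facility is adjacent to a value of $H$, so $X\subseteq Y_t$. Allocating each node to its nearest facility of smallest index divides the nodes into at most $p$ subtrees. Labeling them by rank gives cost $\mathrm{OM}_\Lambda(X)$. Thus the best auxiliary solution over all $t$ is optimal.

To solve the auxiliary problem, root the tree. Let $G_v(y,c,n)$ be the least cost of the part of the subtree at $v$ processed so far. Here $v$ is assigned $y$, exactly $c$ edges are deleted, and $n=(n_1,\dots,n_J)$ counts the nonzero labels. Initialize the table with $v$ alone, giving infeasible entries the value $+\infty$. Absorb the completed table of each child $u$ by
$$\bar G_u(y,c,n)=\min\Bigl\{G_u(y,c,n),\ \min_{y'}G_u(y',c-1,n)\Bigr\},$$
$$G^{\rm new}_v(y,c,n)=\min_{c',n'}\bigl\{G_v(y,c',n')+\bar G_u(y,c-c',n-n')\bigr\}.$$
At the root, minimize over $y$ and $c\le p-1$ with the prescribed label counts.

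*Complexity.* Merging parts with $a$ and $b$ nodes takes $O_J(|Y_t|p^2(ab)^J)$ operations. Each pair of nodes is merged once, so $\sum ab\le M^2$ and $\sum(ab)^J\le M^{2J}$. Multiplying by the number of vectors $t$ gives the bound. ∎

For $J=1$, the bound is $O(p^2M^7)$. The bound stated in [4] for $a<b$ is $O(ps^2M^9)$, where $s$ is the number of entries equal to $b$.

## 5. CONCLUSIONS

The number of pairwise nonconsecutive ascents of $\Lambda$ governs the discretization of the ordered $p$-median problem. For fixed $q\ge1$, the worst-case size of a smallest FDS for all $p$ and all $\Lambda\ge0$ with $q(\Lambda)\le q$ is as follows.

| Networks | Size |
|---|---|
| Paths | $\Theta_q(M^{2q+1})$ |
| Trees | $\Theta_q(M^{3q+2})$ |
| General | $\Theta_q(N^{q+1}M^{2q+1})$ |

For the class of all nondecreasing vectors, the size is $2^{\Theta(M\log M)}$.

Two questions remain. We have determined the exponent for nondecreasing vectors with $q$ ascents only on paths, because Theorem 11 uses descents. Also, our lower bounds concern sets that serve a whole class of vectors. They do not settle the computational complexity of the convex problem on trees for a given $\Lambda$.

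## REFERENCES

[1] R.K. Ahuja, T.L. Magnanti, and J.B. Orlin, Network flows: Theory, algorithms, and applications, Prentice-Hall, Englewood Cliffs, NJ, 1993.

[2] S.L. Hakimi, Optimum locations of switching centers and the absolute centers and medians of a graph, Oper Res 12 (1964), 450–459.

[3] J.N. Hooker, R.S. Garfinkel, and C.K. Chen, Finite dominating sets for network location problems, Oper Res 39 (1991), 100–118.

[4] J. Kalcsics, S. Nickel, and J. Puerto, Multifacility ordered median problems on networks: A further analysis, Networks 41 (2003), 1–12.

[5] S. Nickel and J. Puerto, A unified approach to network location problems, Networks 34 (1999), 283–290.

[6] D. Pérez-Brito, J.A. Moreno-Pérez, and I. Rodríguez-Martín, Finite dominating set for the p-facility cent-dian network location problem, Stud Locat Anal 11 (1997), 27–40.

[7] J. Puerto and A.M. Rodríguez-Chía, On the exponential cardinality of FDS for the ordered p-median problem, Oper Res Lett 33 (2005), 641–651.

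[8] A.M. Rodríguez-Chía, J. Puerto, D. Pérez-Brito, and J.A. Moreno, The p-facility ordered median problem on networks, TOP 13 (2005), 105–126.

[9] A. Tamir, An $O(pn^2)$ algorithm for the p-median and related problems on tree graphs, Oper Res Lett 19 (1996), 59–64.

[10] H. Tang, T.C.E. Cheng, and C.T. Ng, Finite dominating sets for the multi-facility ordered median problem in networks and algorithmic applications, Comput Ind Eng 57 (2009), 707–712.
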